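# Near-Optimal Reference Features without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

The reference distance estimator (RDE) weights each feature $j$ by $P(r|j)-P(r)$, where $r$ is a reference feature. Li (2013) proved that it ranks examples like the RDE trained on all the gold standard labels, provided that $r$ is informative and conditionally independent of every feature. We drop this assumption and determine, on every data set, how closely the fully labeled RDE can be approached with $m$ labels. The answer is the value $V_m$ of a convex–concave problem that involves only unlabeled data. An explicit reference feature has expected distance at most $V_m$ for every target class. No algorithm can guarantee less than $V_m/4$, even if it is nonlinear and chooses adaptively which examples to label. If the reference feature receives a constant factor more labels, the gap shrinks from 4 to $K_G+\varepsilon$, where $K_G$ is Grothendieck's constant. A simple test combines the construction with any given reference feature and preserves Li's guarantees with high probability.

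## 1 Introduction

A semi-supervised learner tries to obtain from a few labels the classifier it would have built from all of them. Li [1] calls this target the semi-perfect classifier and studies it for RDE. The main theorem of [1] shows that an informative, conditionally independent reference feature reproduces the ROC curve of the semi-perfect RDE. For other reference features, [1] bounds the mean absolute distance between the two classifiers. Those bounds contain unknown statistics of the labels, do not decrease as labels are added, and have no converse. Related theories also rely on conditional independence, whether exact [2][3], approximate [4], or violated in a sparse pattern [5][6].

How close can any method come when nothing is assumed about the labels? We answer this up to a factor of 4, separately for every feature distribution and label budget, and show that an RDE attains the answer.

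The task is to estimate a linear image of a point of a cube, and the closest earlier results are of that kind. Extending [7], Juditsky and Nemirovski [8] construct linear estimators by convex optimization for a family of problems that includes cubes and $\ell_1$ loss. They prove optimality up to a factor logarithmic in the dimension, for a fixed design with Gaussian noise. Chen, Valiant and Valiant [9] estimate a mean under a fixed sampling law, within $\pi/2$ of the squared error of the best *linear* estimator; see also [10]. Hu, Peale and Reingold [11] characterize the sample complexity of a more general task by metric entropy, with a gap polynomial in the inverse accuracy.

Our factor is an absolute constant, and it holds against adaptive learners. No general principle gives the latter, since adaptivity can bring unbounded gains for randomized algorithms on linear problems [12][13].

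The upper bound follows the bias–variance programs of [8][9]. The main new step is the lower bound. It uses a bounded function of a Gaussian vector, as in semidefinite rounding [14], and an absolute-error variant of the van Trees inequality [15] whose extra term is controlled by the upper bound itself. The refinement to $K_G$ uses the rounding scheme of Naor and Regev [16].

## 2 Reference Distance Estimator

Let $\mathbf x_1,\dots,\mathbf x_N\in\{0,1\}^n$ be examples with probabilities $P(i)>0$, and suppose $P(j)=\sum_iP(i)x_{ij}>0$ for every feature $j$. As in the analysis of [1], these probabilities are known. For instance, $P$ may be uniform on the unlabeled data.

Identify a reference feature with the vector $r_i=P(r|i)$. Its RDE is

$$f(\mathbf x_a,r)=\sum_j\big(P(r|j)-P(r)\big)x_{aj}=2(Kr)_a,\qquad K_{ai}=\frac{P(i)}2\sum_jx_{aj}\Big(\frac{x_{ij}}{P(j)}-1\Big).\tag1$$

The rows $k_a$ of $K$ sum to zero. We allow any real vector $r$. An increasing affine map brings it into $[0,1]^N$, where it describes a randomized Boolean feature, and this only rescales the RDE.

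Code the labels as $\pm1$ and put $\eta_i=2P(y|i)-1$. The semi-perfect RDE is $f^*=f(\cdot,y)=K\eta$. We measure distance by $\|f\|=\sum_aP(a)|f_a|$. The distance in Formula (7) of [1] is

$$Dist(r)=\|c\,f(\cdot,r)-f^*\|/P(y),\qquad c=1/\big(P(r|y)-P(r|\bar y)\big).\tag2$$

Here the multiplier $c$ depends on the unknown labels. Our learner must supply its own scale.

Fix a nonempty closed convex set $\Pi$ of distributions on the examples. In each of $m$ rounds, a learner chooses a member of $\Pi$, using all earlier observations and a random seed. It receives an example $i$ drawn from that distribution, together with a fresh label of mean $\eta_i$. Finally it outputs any $\hat f\in\mathbb R^N$. The choice $\Pi=\{P\}$ gives semi-supervised learning, and the full simplex gives active learning. The best possible guarantee is

$$R_m=\inf_{\text{learners}}\ \sup_{\eta\in[-1,1]^N}E\|\hat f-K\eta\|.$$

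Below, $|\cdot|$ denotes a Euclidean or Hilbert norm, and $\|\cdot\|_2$ the root mean square of a random variable.

### 2.1 Theoretical Analysis

#### 2.1.1 The case without assumption

Let $\mathcal Q$ be the set of positive semidefinite $N\times N$ matrices with unit diagonal. For $Q\in\mathcal Q$ and $\pi\in\Pi$, put $w_i=m\pi_i$, $W=\operatorname{diag}(w)$, and

$$C=Q(I+WQ)^{-1},\qquad \sigma_a=(k_a^TCk_a)^{1/2},\qquad \Psi_m(Q,\pi)=\sum_aP(a)\sigma_a.$$

Our bound is

$$V_m=\min_{\pi\in\Pi}\max_{Q\in\mathcal Q}\Psi_m(Q,\pi).\tag3$$

Write $Q_{il}=\langle q_i,q_l\rangle$ with unit vectors $q_i\in\mathbb R^N$. Put $M=I+\sum_iw_iq_iq_i^T$ and $t_a=\sum_iK_{ai}q_i$. Then $C_{il}=\langle q_i,M^{-1}q_l\rangle$, and the ridge regression identity gives

$$\sigma_a^2=t_a^TM^{-1}t_a=\min_h\Big\{(k_a-h)^TQ(k_a-h)+\sum_i h_i^2/w_i\Big\}.\tag4$$

Here $h_i=0$ whenever $w_i=0$, and those terms are omitted. The unique minimizer is $h_a=WCk_a$. We write

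$$d_a=k_a-h_a,\qquad \nu_a^2=\sum_ih_{ai}^2/w_i.$$

**Lemma 1.** *The function $\Psi_m$ is concave in $Q$, convex in $\pi$, and has a saddle point. At any saddle point $(Q,\pi^*)$, all vectors $z_1,\dots,z_N$ in the unit ball of a real Hilbert space satisfy*

$$\sum_aP(a)\Big(\Big|\sum_id_{ai}z_i\Big|^2+\nu_a^2\Big)^{1/2}\le V_m.\tag5$$

**Proof:** By Formula (4), $\sigma_a$ is a minimum of concave functions of $Q$. If $t_a\ne0$, then $\sigma_a^{-2}=\min\{u^TMu:\langle t_a,u\rangle=1\}$ is positive and concave in $\pi$, so $\sigma_a$ is convex in $\pi$. If $t_a=0$, then $\sigma_a=0$. Since $\Psi_m$ is continuous, the minimax theorem gives a saddle point.

Fix $w=m\pi^*$ and define

$$F(Q',H')=\sum_aP(a)\Big((k_a-h'_a)^TQ'(k_a-h'_a)+\sum_i(h'_{ai})^2/w_i\Big)^{1/2}.$$

This function is continuous, concave in $Q'$, and convex and coercive in $H'$. Also $\max_{Q'}\min_{H'}F=V_m$. By the minimax theorem, some $H'$ satisfies $F(Q',H')\le V_m$ for all $Q'\in\mathcal Q$.

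In particular $H'$ minimizes $F(Q,\cdot)$, whose minimum is $V_m$. Uniqueness in Formula (4) then gives $h'_a=h_a$ for all $a$. Formula (5) follows by taking for $Q'$ the Gram matrix of the $z_i$, with its diagonal raised to one. ∎

For the lower bound we associate a random target class with each $Q$:

$$\gamma\sim N(0,I_N),\qquad g_i=\langle q_i,\gamma\rangle/\sqrt2,\qquad \eta_i=\sin g_i.\tag6$$

When a learner is run on a random target, let $m\pi'_i$ be the expected number of labels it receives for example $i$. Since $\Pi$ is closed and convex, $\pi'\in\Pi$.

**Lemma 2.** *Run any learner on the target (6). Fix $a$ and $u\in\mathbb R^N$. Let $\psi=k_a^T\eta$, and let $\psi'$ be its derivative with respect to $\gamma$ along $u$. Put $v_i=\langle q_i,u\rangle$ and $S^2=|u|^2+m\sum_i\pi'_iv_i^2$. Then*

$$(E\psi')^2\le2S\,\|\psi'\|_2\,E|\hat f_a-\psi|.\tag7$$

**Proof:** We may assume $\|\psi'\|_2>0$, so that $S>0$. Given the seed, the observations $(i_\ell,Y_\ell)_{\ell\le m}$ take finitely many values. Their joint density with $\gamma$ is a factor independent of $\gamma$ times

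$$e^{-|\gamma|^2/2}\prod_\ell(1+Y_\ell\sin g_{i_\ell}).$$

Its logarithmic derivative along $u$, defined almost everywhere, is

$$Z=-\langle u,\gamma\rangle+\sum_\ell\frac{v_{i_\ell}}{\sqrt2}\cdot\frac{Y_\ell\cos g_{i_\ell}}{1+Y_\ell\sin g_{i_\ell}}.$$

Given $\gamma$, the past and $i_\ell$, the last fraction has mean 0 and variance 1. The terms of $Z$ are therefore orthogonal, and $EZ^2\le S^2$.

Let $\chi(s)=\operatorname{sign}(s)(1-e^{-|s|})$. This function is bounded and continuously differentiable, with $\chi'=1-|\chi|$. Moreover $\chi(s)^2\le|s|/2$, because $|(\chi^2)'|=2|\chi|(1-|\chi|)\le1/2$.

For $\tau>0$ put $\xi=(\hat f_a-\psi)/\tau$. Integration by parts along $u$ gives $E[\chi'(\xi)\psi']=\tau E[\chi(\xi)Z]$. Hence

$$|E\psi'|=\big|\tau E[\chi(\xi)Z]+E[\,|\chi(\xi)|\,\psi']\big|\le(\tau S+\|\psi'\|_2)\Big(\frac{E|\hat f_a-\psi|}{2\tau}\Big)^{1/2}.$$

Take $\tau=\|\psi'\|_2/S$. ∎

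The factor $\|\psi'\|_2$ is the cost of working with absolute error. For a single example it may be much larger than $|E\psi'|$, but Lemma 1 controls it on average.

**Theorem 1.** *For every data set, every $\Pi$ and every $m\ge1$,*

$$V_m/4\le R_m\le V_m.\tag8$$

*More precisely, let $(Q,\pi^*)$ be any saddle point of $\Psi_m$.*

1) *Label $m$ independent draws from $\pi^*$, and let $b_i$ be the sum of the labels received for example $i$. For every $\eta$, the reference feature*

$$\hat r=(\mathbf 1+Cb)/2\tag9$$

*satisfies $E\|f(\cdot,\hat r)-f^*\|\le V_m$.*

2) *On the target (6) built from $Q$, every learner has $E\|\hat f-f^*\|\ge V_m/4$.*

**Proof:** We have $f(\mathbf x_a,\hat r)=k_a^TCb=\sum_\ell Y_\ell h_{ai_\ell}/w_{i_\ell}$. This sum has mean $h_a^T\eta$ and variance at most $\nu_a^2$. Therefore

$$E\big(f(\mathbf x_a,\hat r)-f_a^*\big)^2\le(d_a^T\eta)^2+\nu_a^2.\tag{10}$$

Formula (5) with $z_i=\eta_i$ proves the first part.

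For the second part, keep $h_a,d_a,\nu_a$ from the saddle point, and put $\bar\pi=(\pi^*+\pi')/2\in\Pi$. Let $\bar M$ and $\bar\sigma_a$ correspond to $(Q,\bar\pi)$. The saddle property gives $\sum_aP(a)\bar\sigma_a\ge V_m$.

Fix $a$ with $\bar\sigma_a>0$, and apply Lemma 2 with $u=\bar M^{-1}t_a/\bar\sigma_a$. Put $T^2=|u|^2+m\sum_i\pi_i^*v_i^2$. Then $S^2+T^2=2u^T\bar Mu=2$, so $ST\le1$.

Since $g_i\sim N(0,1/2)$, we have $E\cos g_i=e^{-1/4}$ and $E\cos^2g_i=\kappa^2$, where $\kappa^2=(1+e^{-1})/2$. From $\sqrt2\,\psi'=\sum_iK_{ai}v_i\cos g_i$ we get

$$\sqrt2\,E\psi'=e^{-1/4}\langle t_a,u\rangle=e^{-1/4}\bar\sigma_a.$$

Splitting $k_a=d_a+h_a$ and using Cauchy–Schwarz,

$$2(\psi')^2\le T^2\Big(\Big|\sum_id_{ai}q_i\cos g_i\Big|^2+\sum_i\frac{h_{ai}^2\cos^2g_i}{m\pi_i^*}\Big).$$

The random vectors $z_i=q_i\cos g_i/\kappa$ have norm one in $L^2(\gamma;\mathbb R^N)$ and do not depend on $a$. Let $\beta_a=(|\sum_id_{ai}z_i|^2+\nu_a^2)^{1/2}$, with the norm taken in that space. Then $\sqrt2\,\|\psi'\|_2\le\kappa T\beta_a$, and Formula (5) gives $\sum_aP(a)\beta_a\le V_m$.

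Substituting in Formula (7),

$$\bar\sigma_a^2\le2\sqrt{2e}\,\kappa\,ST\,\beta_a\,E|\hat f_a-f_a^*|\le2\sqrt{e+1}\,\beta_a\,E|\hat f_a-f_a^*|.$$

The final bound also holds when $\bar\sigma_a=0$. Take square roots, average over $a$, and apply Cauchy–Schwarz:

$$V_m^2\le2\sqrt{e+1}\;V_m\,E\|\hat f-f^*\|.$$

Since $2\sqrt{e+1}<4$, the second part follows. ∎

Thus the unlabeled data determine, up to a factor of 4, the best distance that can be guaranteed. One reference feature attains it, using labels requested in a single batch. The proof applies to every real matrix $K$, with $KCb$ as the estimator.

Theorem 1 concerns the worst target class, and a particular reference feature may do better on the actual one. The next corollary keeps that advantage. Because ROC curves ignore scale, up to orientation, it is stated for $\Delta(f)=\min_c\|cf-f^*\|$.

**Corollary 1.** *Let $r$ be a reference feature with $P(r|y)\ne P(r|\bar y)$, and let $0<\beta<1$. From $m\lceil8\ln(1/\beta)\rceil$ labels one can construct an RDE $\hat f$ such that, with probability at least $1-\beta$,*

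$$\Delta(\hat f)\le\min\{P(y)\,Dist(r),\ 36V_m\}.$$

*If $r$ is conditionally independent of each feature given the class, then $\hat f=f(\cdot,r)$ on the same event.*

**Proof:** We use the standard majority method of boosting confidence. Build $\lceil8\ln(1/\beta)\rceil$ independent copies of the RDE of Theorem 1. By the Markov and Hoeffding inequalities, with probability at least $1-\beta$ more than half of them lie within $4V_m$ of $f^*$. On this event some copy $\tilde f$ lies within $8V_m$ of more than half of the copies, and any such copy satisfies $\|\tilde f-f^*\|\le12V_m$.

If a multiple of $f(\cdot,r)$ lies within $24V_m$ of $\tilde f$, output $f(\cdot,r)$. In this case $\Delta(f(\cdot,r))\le36V_m$. Otherwise output $\tilde f$. In this case $\Delta(f(\cdot,r))>12V_m\ge\Delta(\tilde f)$.

Finally, $\Delta(f(\cdot,r))\le P(y)Dist(r)$ by Formula (2). Under conditional independence $Dist(r)=0$ by Corollary 1 of [1], so the first case occurs. ∎

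The ROC identity of [1] and all of its bounds on $Dist(r)$ therefore carry over.

#### 2.1.2 The case with additional labels

Grothendieck's constant $K_G$ is the least number such that

$$\sum_a\Big|\sum_iA_{ai}q_i\Big|\le K_G\max_{\eta\in[-1,1]^N}\sum_a|(A\eta)_a|$$

for all real matrices $A$ and unit vectors $q_i$. Recent work gives $1.773\le K_G\le1.7799$ [17]; we need only $K_G<2$.

We use the following dual form [16, Formula (4)]. On any finite set of unit vectors there are jointly distributed random sign functions $\alpha,\alpha'$ with $E[\alpha(x)\alpha'(x')]=\langle x,x'\rangle/K_G$ for all $x,x'$ in the set.

**Theorem 2.** *For each $0<\varepsilon\le1$ there is an integer $\lambda=O(\varepsilon^{-8})$ such that, for every real matrix $K$, every $\Pi$ and every $m\ge1$,*

$$V_{\lambda m}\le(K_G+\varepsilon)R_m.$$

*Over all real matrices, no constant below $K_G$ is valid for any $\lambda$.*

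**Proof:** Put $\delta=1/\lceil40/\varepsilon\rceil$, $p=2/\delta^2$ and $\lambda=4/\delta^8$. Take $\pi^*,h_a,d_a,\nu_a$ from a saddle point for budget $m$. Take $q_i\in\mathbb R^N\subset\mathbb R^{N+1}$ from a saddle point for budget $\lambda m$.

*The target.* Fix a finite $\delta$-net of the unit sphere of $\mathbb R^p$, with sign functions $\alpha,\alpha'$ on it as above. Let $\omega(x)$ be a net point nearest to $x/|x|$. Independently draw a standard Gaussian $p\times(N+1)$ matrix $G$, and set

$$\eta_i=E_\zeta\,\alpha(\omega(Gq_i+\delta\zeta)),\qquad\zeta\sim N(0,I_p).$$

A label for example $i$ can be generated as $\alpha(\omega(Gq_i+\delta\zeta))$ with a fresh $\zeta$.

Run any learner on this target, with frequencies $\pi'$. Draw $m$ further labels from $\pi^*$, and let $L_a$ be the estimate of $f_a^*$ that Theorem 1 forms from them. Let $\mathcal F$ be generated by the seed and both samples.

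*The test variable.* Let $\bar M,\bar\sigma_a$ correspond to the $q_i$, the distribution $(\pi^*+\pi')/2$ and the budget $\lambda m$. Then $\sum_aP(a)\bar\sigma_a\ge V_{\lambda m}$.

Fix $a$. The vector $\bar M^{-1}t_a/\bar\sigma_a$, taken to be zero if $\bar\sigma_a=0$, has norm at most one. Extend it to a unit vector $u\in\mathbb R^{N+1}$ using the last coordinate. With $v_i=\langle q_i,u\rangle$,

$$\sum_iK_{ai}v_i=\bar\sigma_a,\qquad m\sum_i(\pi_i^*+\pi_i')v_i^2\le2/\lambda.\tag{11}$$

Define $s_a=\frac12\big[\alpha'(\omega(Gu))-\alpha'(\omega(-Gu))\big]\in[-1,1]$.

*The samples reveal little about $s_a$.* Replacing $G$ by $G(I-2uu^T)$ preserves its law, negates $s_a$, and moves $Gq_i$ by $-2v_iGu$. Fix $G,\alpha,\alpha'$, and compare the laws of the data before and after this reflection. By data processing and the chain rule, their Kullback–Leibler divergence is at most

$$2\delta^{-2}|Gu|^2\,E\Big[\sum_{\ell\le2m}v_{i_\ell}^2\,\Big|\,G,\alpha,\alpha'\Big].$$

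By Pinsker's inequality, Cauchy–Schwarz and Formula (11), their expected total variation distance is at most $\delta^{-1}\sqrt{2p/\lambda}=\delta^2$. Averaging over the reflection gives $E[s_a\phi]\le\delta^2$ for every $\mathcal F$-measurable $\phi$ with $|\phi|\le1$. The choice $\phi=E[s_a|\mathcal F]$ yields $\|E[s_a|\mathcal F]\|_2\le\delta$.

Let $\mu_a$ be a conditional median of $f_a^*-L_a$ given $\mathcal F$. Then $\|\mu_a\|_2\le\sqrt2\|f_a^*-L_a\|_2$. A median minimizes absolute error, so

$$E|\hat f_a-f_a^*|\ge E[s_a(f_a^*-L_a-\mu_a)]\ge E[s_a\,d_a^T\eta]-\sqrt2\,\delta\|f_a^*-L_a\|_2.\tag{12}$$

Formulas (10) and (5), with the random variables $\eta_i$ as the $z_i$, give $\sum_aP(a)\|f_a^*-L_a\|_2\le V_m$.

*The test variable correlates with the target.* In the Hilbert space $L^2(G;\mathbb R^p)$, the map $Uq=Gq/\sqrt p$ is an isometry. The vectors

$$z_i=E_\zeta\,\omega(Gq_i+\delta\zeta),\qquad z_a'=\tfrac12[\omega(Gu)-\omega(-Gu)]$$

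lie in the unit ball, and $K_GE[s_a\eta_i]=\langle z_i,z_a'\rangle$. For $X\sim N(0,(1+c)I_p)$ with $0\le c\le\delta^2$,

$$\|\omega(X)-X/\sqrt p\|_2\le\delta+\big\||X|^2/p-1\big\|_2\le\delta+c+(1+c)\delta\le3\delta.$$

Hence $|z_i-Uq_i|\le3\delta$ and $|z_a'-Uu|\le3\delta$. Now expand

$$K_GE[s_a\,d_a^T\eta]=\Big\langle\sum_id_{ai}(z_i-Uq_i),z_a'\Big\rangle+\Big\langle\sum_id_{ai}Uq_i,\,z_a'-Uu\Big\rangle+\bar\sigma_a-\sum_ih_{ai}v_i.$$

By Formula (5), each inner product has average absolute value at most $3\delta V_m$. By Formula (11), the last sum is at most $\nu_a\sqrt{2/\lambda}\le\delta\nu_a$, and the average of $\nu_a$ is at most $V_m$. Averaging Formula (12) over $a$ therefore gives

$$K_GR_m\ge V_{\lambda m}-(7+\sqrt2K_G)\,\delta V_m\ge V_{\lambda m}-40\,\delta R_m,$$

where the last step uses Theorem 1. This proves the inequality.

*Sharpness.* Take a matrix $A$ and vectors $q_i$ whose ratio in Grothendieck's inequality exceeds $K_G-\varepsilon$. Let $K$ consist of $B$ diagonal copies of $A$, with uniform $P$. Use mutually orthogonal copies of the $q_i$ in the blocks.

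For budget $\lambda m$, a block of sampling mass $\theta$ has $M\preceq(1+\lambda m\theta)I$ on its subspace. Jensen's inequality gives

$$V_{\lambda m}\ge(1+\lambda m/B)^{-1/2}(K_G-\varepsilon)\max_\eta\|K\eta\|.$$

The output zero shows that $R_m\le\max_\eta\|K\eta\|$. Let $B\to\infty$ and then $\varepsilon\to0$. ∎

#### 2.1.3 The case of fixed labels

In a corpus, each example has one gold standard label. The upper bound of Theorem 1 covers this case, with $\eta\in\{\pm1\}^N$, but the lower bound used noisy labels. We now show that RDE remains near-optimal without that noise.

**Theorem 3.** *Suppose a learner adaptively reads at most $m$ entries of $\mathbf y\in\{\pm1\}^N$, and $E\|\hat f-K\mathbf y\|\le\rho$ for every $\mathbf y$. Let $0<\varepsilon\le1$. Then there is a reference feature, affine in at most $(1+\varepsilon)m+\lceil\varepsilon m\rceil$ labels requested in one batch, whose RDE has expected distance at most $100\,\varepsilon^{-3/2}\rho$ for every $\mathbf y$.*

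**Proof:** Let $\Pi$ be the simplex. Given $Q$, draw $\eta$ by Formula (6). Independently for each $i$, let $y_i$ be a fair sign with probability $1/2$, and a label of mean $\eta_i$ otherwise. Let $p_i(Q)$ be the probability that the learner reads $y_i$. It is continuous in $Q$. Define a diagonal matrix $\Theta(Q)$ by

$$\Theta_{ii}=\min\{1,\ (1-p_i)(1+\varepsilon)/\varepsilon\}.$$

Map $Q$ to the set of maximizers of $\min_\pi\Psi_{3m}(\cdot,\pi)$, computed for the matrix $K\Theta(Q)$. This map has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $Q$, which we use from now on.

The set $D=\{i:\Theta_{ii}<1\}$ equals $\{i:p_i>1/(1+\varepsilon)\}$. Since $\sum_ip_i\le m$, it has at most $(1+\varepsilon)m$ elements.

Let $J$ be the set of unread examples that received a fair sign, so that $\Pr(i\in J)=(1-p_i)/2$. Given everything else, the signs on $J$ are independent and fair. Khintchine's inequality [18] and symmetry give $E|c_0+\sum_ic_i\epsilon_i|\ge(\frac12\sum_ic_i^2)^{1/2}$ for fair signs $\epsilon_i$. Together with Jensen's inequality, this yields

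$$\rho\ge\frac1{\sqrt2}\sum_aP(a)\,E\Big(\sum_{i\in J}K_{ai}^2\Big)^{1/2}\ge\frac{\varepsilon}{4\sqrt2}\Lambda,\qquad\Lambda=\sum_aP(a)|\Theta k_a|.$$

Thus $\Lambda\le6\rho/\varepsilon$.

A learner with noisy labels can generate each $y_i$ when it is first needed. With at most $3m$ labels it can run the given learner, read $D$, and output $2(\hat f-K(I-\Theta)\mathbf y)$. Its error as an estimate of $K\Theta\eta$ is

$$2(\hat f-K\mathbf y)+2K\Theta(\mathbf y-\eta/2).$$

The expected norm of this error is at most $2\rho+2\Lambda\le14\rho/\varepsilon$. By the fixed-point property, the second part of Theorem 1 applies to $K\Theta$ with this $Q$. Hence $V_{3m}(K\Theta)\le56\rho/\varepsilon$, and Formula (4) gives

$$V_{\lceil\varepsilon m\rceil}(K\Theta)\le\sqrt{3/\varepsilon}\;V_{3m}(K\Theta)\le100\,\varepsilon^{-3/2}\rho.$$

Label $D$, and apply the first part of Theorem 1 to $K\Theta$ with budget $\lceil\varepsilon m\rceil$. The required reference feature is $\frac12\big(\mathbf 1+(I-\Theta)\mathbf y+\Theta Cb\big)$. ∎

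### 2.2 Algorithm Design

An exact saddle point is not needed in Theorem 1. As in [10], we can use online gradient steps. Let $\Pi$ be $\{P\}$ or the simplex, fix $\varepsilon>0$, and start from $Q_1=I$.

1) In round $\ell$, minimize the convex function $\Psi_m(Q_\ell,\cdot)$ to accuracy $\varepsilon$. Call the result $\pi_\ell$, and compute $d_a,\nu_a$ for this pair.

2) Obtain $Q_{\ell+1}\in\mathcal Q$ by a projected gradient ascent step on the concave function $F_\ell(Q)=\sum_aP(a)(d_a^TQd_a+\nu_a^2+\varepsilon^2)^{1/2}$.

3) After the last round, choose a round $\ell$ uniformly at random and label $m$ draws from $\pi_\ell$.

4) Output the RDE of Formula (9), with $C$ computed from $(Q_\ell,\pi_\ell)$.

Formula (1) gives $\sum_i|K_{ai}|\le n$. Hence $\sigma_a\le n$, $|h_a|\le n\sqrt m$ and $|\partial\sigma_a/\partial\pi_i|\le mn/2$, so all gradients are polynomially bounded.

By the regret bound of [19], after polynomially many rounds the average of $F_\ell(Q)$ exceeds that of $F_\ell(Q_\ell)$ by at most $\varepsilon$, for every $Q\in\mathcal Q$. Also $F_\ell(Q_\ell)\le V_m+2\varepsilon$. Take $Q=\eta\eta^T+\operatorname{diag}(1-\eta_i^2)$ and use Formula (10). The expected distance is at most $V_m+3\varepsilon$ for every $\eta$, and the running time is polynomial in $N,n,m$ and $1/\varepsilon$.

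## 3 Examples

We evaluate the bound analytically for $\Pi=\{P\}$. Taking $h=k_a$ in Formula (4) gives

$$V_m\le\frac1{2\sqrt m}\sum_j\sqrt{P(j)},$$

so the distance tends to zero on every data set.

The dependence on the vocabulary can be much weaker. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the co-occurrence matrix $\Gamma_{jl}=P(j,l)/\sqrt{P(j)P(l)}$.

**Corollary 2.** *For every $\theta\ge0$,*

$$V_m\le\frac12\Big(\theta^2+\frac1m\sum_l(\lambda_l-\theta)_+^2\Big)^{1/2}.$$

*In particular, suppose the features are pairwise independent given a hidden topic with $c$ values, and each topic has at most $L$ active features on average. Then $V_m\le\frac12\sqrt{1+cL^2/m}$, whatever the relation between topic and class.*

**Proof:** On $L^2(P)$, the operator $2K$ is centering followed by the operator

$$(A\eta)_a=\sum_j\frac{x_{aj}}{P(j)}\sum_iP(i)x_{ij}\eta_i.$$

This $A$ is positive semidefinite and has the same nonzero eigenvalues as $\Gamma$. Let $2H$ be centering followed by $(A-\theta I)_+$. Then $K-H$ has operator norm at most $\theta/2$. The squared Hilbert–Schmidt norm of $H$ is $\sum_{a,i}P(a)H_{ai}^2/P(i)\le\frac14\sum_l(\lambda_l-\theta)_+^2$. Use the rows of $H$ in Formula (4), average over $a$, and apply Jensen's inequality.

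In the topic model, $\Gamma$ is the sum of a diagonal matrix with entries in $[0,1]$ and a positive semidefinite matrix of rank at most $c$. The latter is similar to a nonnegative matrix with row sums $\sum_zP(z|j)\sum_lP(l|z)\le L$. Hence $\lambda_1\le L+1$, and $\lambda_l\le1$ for $l>c$. Take $\theta=1$. ∎

For a comparison, take four equally likely topics with disjoint vocabularies of $n/4$ words. Each word of the current topic occurs independently with probability $4L/n$. Two of the topics form the positive class. The semi-perfect weights are then $\pm1/2$, and $\|f^*\|=L/2$.

A single word used as the reference feature gives one common weight to all words of the other three topics. These topics include both classes, so every multiple of its RDE is at distance at least $L/4$.

The supervised RDE, with zero weight on unseen words, has expected norm at most $mL^2/n$. Its expected distance is therefore at least $L/2-mL^2/n$.

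Table 1: Proved bounds for $L=100$, $n=2\cdot10^6$ and $m=5{,}000$.

| Classifier | Expected distance to the semi-perfect RDE |
|---|---|
| RDE of any single word, best scale | at least 25 |
| Supervised RDE | at least 25 |
| RDE of Formula (9) | at most 1.5 |

The last entry holds for every target class on this feature distribution.

## 4 Conclusions

Conditional independence is not needed for a reference feature to be near-optimal. On every data set, an RDE approaches the semi-perfect classifier as closely as any algorithm can guarantee, up to a factor of 4, in both semi-supervised and active learning. Three questions remain:

1) What is the best constant in Theorem 1? For general matrices it lies between $K_G$ and $2\sqrt{e+1}$. We have not shown that $K_G$ is necessary for the special matrices of Formula (1).

2) Can the extra labels in Theorem 3 be removed, and can its set $D$ be found efficiently?

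3) Can the optimization be made practical for millions of examples? Our algorithm runs in polynomial time, but we have not tested it experimentally.
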